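# Plackett–Luce Rankings from a Crowd: Multi-Sets of Size $\Theta((\log T)^{2/3})$ Are Necessary and Sufficient for $\tilde O(\sqrt T)$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Strachan et al. [2026] showed that rankings of up to $q$ items, with linear utilities in dimension $d\ge q^2$, allow regret $\tilde O(d\sqrt{T/q})$. All their rankings come from one utility vector. We determine how far this guarantee extends to a crowd, where each ranking comes from a fresh evaluator and regret is measured by mean utility. We assume Plackett–Luce rankings, utility vectors of norm at most a fixed $S$, and assortments that may repeat an item. The guarantee has a threshold at $q\asymp(\log T)^{2/3}$. Above the threshold it can be recovered for all $q\le d$. Below it, in any fixed dimension, the minimax regret is $\sqrt T\exp(\Theta(\min\{\log T,(\log T)^2/q^2\}))$. For fixed $q$ the minimax regret is linear, with slope $\exp(-\Lambda(S)\binom q2+O(q\log q))$ for an explicit constant $\Lambda(S)$. For large $q$, this slope is smaller than what $\binom q2$ independent duels per evaluator can achieve.

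## 1 Introduction

The rankings used to train and compare models are rarely supplied by one person. They come from many annotators whose tastes differ, and a natural goal is to serve the population well on average. Comparison probabilities are nonlinear in utility, so pooling the annotators' answers introduces a bias that more data does not remove. A longer ranking reveals more about its author. We ask how long it must be for the bias to stop mattering.

**Problem setting** We start from the model of Strachan et al. [2026], in its multi-set variant and with Plackett–Luce noise. At each of $T$ times the learner offers at most $q$ items and observes their ranking. We make one change: the utility vector behind each ranking is drawn afresh from an unknown population. Regret is measured with the population mean.

**Existing theoretical results** For a single utility vector, Strachan et al. [2026] prove regret $\tilde O(d\sqrt{T/q})$ when $q\le\sqrt d$, with a matching lower bound for Gaussian noise and multi-sets. In that setting a ranking is worth about $q$ duels. For a population, one comparison per evaluator does not identify the item of highest mean utility [Siththaranjan et al., 2024, Shirali et al., 2025, Gölz et al., 2025]. Aiyer and Shao [2026] study how many repeated pairwise comparisons per evaluator are needed to overcome this. We know of no earlier bounds on the ranking length needed for $\tilde O(\sqrt T)$ regret with a population of evaluators.

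**Approach** Strachan et al. split a ranking into disjoint, and hence independent, pairs. We also use *unbalanced blocks*, made of $i$ copies of one item and $j$ copies of another. The utility gap between the two items is an integral over $[-1,1]$, and such a block evaluates the integrand at $(j-i)/(i+j)$. Estimation thus becomes numerical integration at Farey fractions. There are order $q^2$ nodes, so very high accuracy is possible. The nodes are evenly spread, so high accuracy is unstable. We prove matching bounds on this trade-off, and the lower bound applies to every use of the ranking.

**Contributions** Put $L=\log T$. For fixed $S$ and $d$, we obtain the following minimax regret over all item sets and populations.

| Assortment size | Minimax regret | Theorem |
|---|---|---|
| $q$ fixed, $T\to\infty$ | $T\exp\big(-\Lambda(S)\binom q2+O(q\log q)\big)$ | 3.6 |
| $\sqrt L\le q\le cL^{2/3}$ | $\sqrt T\exp\big(\Theta(L^2/q^2)\big)$ | 3.3, 3.4 |
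| $q\ge CL^{2/3}$ | $\tilde O\big(d\sqrt{T/q}+\sqrt{dT}\big)$ | 3.3 |

Here
$$\Lambda(S)=\log\coth S+\frac{\arctan(\sinh S)}{\sinh S}.$$
The lower bounds use only two items. They show that no algorithm extends the guarantee of Strachan et al. to a crowd when $q\le cL^{2/3}$.

The full ranking is needed to reach this threshold. A learner who keeps only disjoint pairs needs $q=\Omega(L)$, and one who sees only the winner needs $q=\Omega((L/\log L)^2)$ (Proposition 3.5).

**Notation** We write $B_2^d(0;R)$ for the Euclidean ball. The letters $c$ and $C$ denote small and large positive constants that may change between occurrences. They, and the constants in $O(\cdot)$, depend only on $S$ unless $d$ is declared fixed. The notation $\tilde O$ hides powers of $\log T$. The total variation norm of a signed measure is $\|\cdot\|$. Throughout, $q\ge2$, $T\ge3$ and
$$D:=\min\{L,\,L^2/q^2\}.$$

## 2 Learning Framework

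### 2.1 Rankings from a Crowd

The learner knows a finite item set $\mathcal A\subset B_2^d(0;1)$ and a bound $S>0$. The *population* is an unknown probability measure $\nu$ on $B_2^d(0;S)$, with mean $\theta^*$.

At time $t$ the learner offers a nonempty multi-set $A_t=\{x_{t,i}\}$ of at most $q$ items. An unobserved $\theta_t\sim\nu$ is drawn independently. The learner sees the order of the values $\langle\theta_t,x_{t,i}\rangle+\zeta_{t,i}$, where the $\zeta_{t,i}$ are independent standard Gumbel variables. Given $\theta_t$, this is a Plackett–Luce ranking, and disjoint blocks of $A_t$ are ranked independently.

Multi-sets are the framework of Sui et al. [2017] and of the lower bound of Strachan et al. They arise, for example, when an evaluator ranks several outputs from each of two generative models.

### 2.2 What a Ranking Can Estimate

Fix two items $x,y$ and an evaluator $\theta$. We use three coordinates for the utility gap:
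$$\Delta=\langle\theta,x-y\rangle\in[-2S,2S],\qquad w=e^\Delta,\qquad z=\tanh(\Delta/2)\in[-r,r],$$
where $r=\tanh S$. Item $x$ wins a duel with probability $(1+z)/2$.

**Example 2.1** (Pairwise rank breaking is misled). Let $\Delta=2S$ with probability slightly above $1/3$, and $\Delta=-S$ otherwise. Then $\mathbb E\Delta>0$, but $\mathbb Ez<0$ because $\tanh S<2\tanh(S/2)$. Fitting one parameter to the pairwise win frequency therefore selects the worse item, whatever $q$ is. This is an instance of the failure described by Siththaranjan et al. [2024].

A ranking of copies of $x$ and $y$ determines a word $o$ in the letters $x,y$. Given the word, the order of identical copies is uniform and carries no information. Let $i_l$ and $j_l$ count the letters $x$ and $y$ from position $l$ onwards. The word has probability
$$P_o(w)=\prod_l\frac{i_lw\,\mathbb I(o_l=x)+j_l\,\mathbb I(o_l=y)}{i_lw+j_l}.\tag{1}$$
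Let $\mathcal V_q$ be the span of the $P_o$ over words of length at most $q$. Put
$$\mathcal I_q=\{(i,j):i,j\ge1,\ i+j\le q\},\qquad N=|\mathcal I_q|=\tbinom q2,\qquad s_{ij}=\frac{j-i}{i+j}.$$

**Lemma 2.2.** *With $P$ ranging over real polynomials of degree at most $N$,*
$$\mathcal V_q=\Big\{\frac{P(w)}{\prod_{\mathcal I_q}(iw+j)}\Big\}=\Big\{\frac{P(z)}{\prod_{\mathcal I_q}(1-s_{ij}z)}\Big\}.$$

*Proof.* The last two spaces agree under the substitution $w=(1+z)/(1-z)$. In (1), factors with $i_lj_l=0$ equal one, and the other pairs $(i_l,j_l)$ are distinct members of $\mathcal I_q$. This gives one inclusion.

By partial fractions, the middle space is spanned by $1$ and the functions $(j/(iw+j))^k$, with $i,j$ coprime and $k(i+j)\le q$. Take $k$ disjoint blocks, each with $i$ copies of $x$ and $j$ copies of $y$. The function $(j/(iw+j))^k$ is the probability that a copy of $y$ wins every block, so it lies in $\mathcal V_q$. □

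The smallest worst-case bias available from one ranking of copies of $x$ and $y$ is therefore
$$E_q:=\min_{m\in\mathcal V_q}\ \max_{|\Delta|\le2S}|m-\Delta|.$$

### 2.3 Regret Definition

Let $x^*$ maximise $\langle\theta^*,x\rangle$ over $\mathcal A$. We define
$$R_T=\mathbb E\sum_{t=1}^T\Big\langle\theta^*,\,x^*-\frac1{|A_t|}\sum_{x\in A_t}x\Big\rangle,\qquad R_T^*=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_\nu R_T .$$
When $\nu$ is a point mass, $R_T$ is the regret of Saha [2021] and Strachan et al. [2026].

## 3 Algorithm via Unbalanced Blocks and Matching Lower Bounds

We first build estimators of a single evaluator's utility gap and turn them into an algorithm. We then prove the lower bounds.

### 3.1 Estimating a Gap from One Ranking

**Definition 3.1.** A *probe* of size $k$, bias $b$ and scale $M\ge1$ consists of a randomly chosen multi-set of at most $k$ copies of $x$ and $y$ in total, and a statistic $Y$ of that choice and its ranking. For every $|\Delta|\le2S$ it must satisfy $|\mathbb E_\Delta Y-\Delta|\le b$ and $\mathbb E_\Delta Y^2\le M^2$.

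**Theorem 3.2.**

*(a) For positive integers $p\le n\le cp^2$, there is a probe of size $p$, bias $Ce^{-cp\sqrt n}$ and scale $e^{Cn}$.*

*(b) For every integer $p\ge C$, there is a probe of size at most $Cp$, bias $Ce^{-cp^{3/2}}$ and scale $C$.*

*Proof (sketch).* Put $\phi_s(z)=z/(1-sz)$. Let $W$ indicate that a copy of $x$ wins a block of $i$ copies of $x$ and $j$ copies of $y$. Direct computation gives
$$\Delta=\int_{-1}^1\phi_s(z)\,ds,\qquad \mathbb E_\Delta W=\frac i{i+j}+\frac{2ij}{(i+j)^2}\,\phi_{s_{ij}}(z).\tag{2}$$
Part (a) uses a quadrature rule on the nodes $s_{ij}$ that is exact up to degree $cp\sqrt n$.

Part (b) first uses $K\asymp p$ duels, and then corrects their bias with such a rule. The correction has size $e^{Cp}$. It is needed only when one item wins all $K$ duels, which is rare enough to keep the variance bounded. The full proof is in Appendix A. □

### 3.2 Algorithm for Learning from a Crowd

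Algorithm 1 is phased elimination with several probes placed in each assortment. The estimator inside a phase follows the robust inverse-propensity idea of Camilleri et al. [2021]. The treatment of bias follows Lattimore et al. [2020].

> **Algorithm 1** Elimination with probes
>
> **Input:** a probe of size $k\le q$, bias $b$ and scale $M$.
>
> Set $J=\lfloor q/k\rfloor$, $\sigma^2=dM^2/J+(2S+1)^2$ and $H=\lceil16(d+1)\log(3T)\rceil$. Let the active set be a $1/T$-net of $\mathcal A$ consisting of at most $(3T)^d$ of its items.
>
> For $\ell=1,2,\dots$, until time $T$:
>
> 1. Choose a distribution $\lambda$ on differences of active items such that $V=\mathbb E_\lambda vv^\top$ is invertible on their span and $v^\top V^{-1}v\le d$ for each such difference $v$.
> 2. Run $H$ groups of $\lceil4^{\ell+1}\sigma^2\rceil$ rounds. In each round draw $v_1,\dots,v_J\sim\lambda$ independently and offer the union of one probe for each pair. From the outputs $Y_j$, form $\hat\theta=J^{-1}\sum_jV^{-1}v_jY_j$.
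> 3. Let $\hat\Delta(x,y)$ be the median of the $H$ group averages of $\langle\hat\theta,x-y\rangle$. Remove $y$ if $\hat\Delta(x,y)>2^{-\ell}+b\sqrt d$ for some active $x$.
>
> If one item remains, offer it until time $T$. If none remains, play arbitrarily.

The distribution in step 1 exists by the theorem of Kiefer and Wolfowitz [1960].

**Theorem 3.3.** *In the model of Section 2, for every $d\ge1$:*

*(a) If $q\ge CL^{2/3}$, then $R_T^*\le C\big(dL^{5/6}\sqrt{T/q}+\sqrt{dTL}\big)$.*

*(b) For every $q\ge2$, $R_T^*\le Cd\sqrt{TL}\,e^{CD}$.*

For $q\le d$, part (a) is the rate $\tilde O(d\sqrt{T/q})$ of Strachan et al., now for an arbitrary population. The proof is in Appendix B.

### 3.3 Lower Bound

**Theorem 3.4.** *In the model of Section 2, let $d\ge1$, $\mathcal A=\{e_1,-e_1\}$ and $2\le q\le cL^{2/3}$. For every learner there is a population with*
$$R_T\ \ge\ \sqrt T\,e^{cD}\ \ge\ \sqrt T\exp\big(cL^{2/3}\big).$$

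*Proof (sketch).* By duality, small regret yields an $m\in\mathcal V_q$ with moderate coefficients that approximates $\log w$ to within $T^{-1/4}$. The rational function $m(e^Sw)-m(w)-S$ is then tiny on an interval, yet equals $-S$ at $w=0$.

We carry the smallness from the interval to the origin through a domain that contains only the poles in $(-h,0)$. The interval has harmonic measure at least $c\sqrt h$, and those poles cost $O(hq^2)$. Regret $\sqrt Te^u$ then forces $\sqrt h\,L\le C(u+q+hq^2)$, and we optimise over $h$. The full proof is in Appendix C. □

The bound holds in every dimension, so it also applies when $d=q^2$, where the assumption $q\le\sqrt d$ of Strachan et al. is met. For fixed $d$, Theorems 3.3 and 3.4 give a second threshold as well: $R_T^*\le T^{1/2+o(1)}$ holds exactly when $q/\sqrt{\log T}\to\infty$.

The same argument applies to two other kinds of feedback. With *$n$ duels*, the learner names at most $n$ pairs per round and the current evaluator compares each independently. A single independence chain, as in Appendix E of Strachan et al., gives $n=\lfloor q/2\rfloor$. With *winner feedback*, only the top item of $A_t$ is revealed.

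**Proposition 3.5.** *Let $T\ge256$ and $0\le u\le L/4$. Suppose a learner on $\{e_1,-e_1\}$ has regret less than $\sqrt Te^u/16$ for every population. With $n\ge1$ duels this forces $L\le C(n+u)$. With winner feedback it forces $L\le C\sqrt q\,(u+\log q)$.*

Taking $u=O(\log L)$ gives the two requirements stated in the introduction.

### 3.4 The Exact Exponent for a Fixed Assortment Size

**Theorem 3.6.** *In the model of Section 2, for all $d\ge1$ and $q\ge2$,*
$$R_T^*\ge \frac{TE_q}{16}\ \text{ for every }T,\qquad \limsup_{T\to\infty}\frac{R_T^*}T\le2E_q,$$
*and*
$$\log(1/E_q)=\Lambda(S)\binom q2+O(q\log q).$$

The proof, in Appendix D, compares $E_q$ with one value of a Blaschke product.

**Remark 3.7.** With $n$ duels, $\mathcal V_q$ is replaced by the polynomials of degree at most $n$ in $z$. Write $z=r\cos\varphi$ and $\rho=\tanh(S/2)$. Then $\Delta=4\sum_{k\text{ odd}}\rho^k\cos(k\varphi)/k$, so the best bias is $\rho^{\,n+O(\log n)}$. With $\alpha=\arcsin r$,
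$$\Lambda(S)-\log(1/\rho)=\alpha\cot\alpha-\log(1+\cos\alpha)>0,$$
because $\alpha\cot\alpha\ge\cos\alpha$. By Lemma C.1, for large $q$ one ranking of $q$ items gives a smaller regret slope than $\binom q2$ independent duels.

**Remark 3.8.** The upper bounds need repeated items, or distinct items with equal features. Without repeats, the two-item instance permits only duels. Its minimax regret is then at least $TE_2/16$ for every $q$.

## 4 Related Literature

**Ranking feedback** Saha [2021] shows that winner feedback from larger sets does not improve regret for a single linear utility. Lee et al. [2025] and Strachan et al. [2026] obtain guarantees that improve with the length of a ranking. The use of disjoint pairs to extract independence goes back to Negahban et al. [2018].

**Heterogeneous evaluators** Shirali et al. [2025] use two comparisons per annotator for a first-order bias correction. Gölz et al. [2025] and Alipour and Goyal [2026] study the multiplicative loss in mean utility under Bradley–Terry and Plackett–Luce feedback. The closest work is that of Aiyer and Shao [2026] on repeated pairwise comparisons. Our statements about duels are regret versions of their question. We include them as a baseline and claim no novelty for them.

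**Approximation theory** Constructing hard mixtures by duality is a standard method in functional estimation [Lepski et al., 1999, Polyanskiy and Wu, 2019]. Lemma A.1 is an analogue for Farey fractions of the inequality of Coppersmith and Rivlin [1992]. Platte et al. [2011] used that inequality to show that fast approximation from equispaced samples is unstable. Our lower bound needs a different argument, since a ranking is more than a list of point evaluations. Blaschke products are the classical tool for rational approximation with prescribed poles [Walsh, 1935].

## 5 Conclusion and Discussion

For Plackett–Luce rankings of multi-sets with $q\le d$, the rate $\tilde O(d\sqrt{T/q})$ extends from one evaluator to a crowd once $q$ reaches order $(\log T)^{2/3}$. It fails below that order. A ranking is worth about $q$ duels when all evaluators agree. With a crowd, it does the work of at least order $q^{3/2}$ duels in reaching $\tilde O(\sqrt T)$ regret, and of order $q^2$ duels in reducing linear regret.

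We have not optimised the constants in the threshold, their dependence on $S$, or the dependence of the regret on $d$. The proofs rely on the rational form (1). The corresponding threshold for Gaussian noise is not settled here.

## A Formal construction of the probes

Let $\mathcal F_p=\{s_{ij}:(i,j)\in\mathcal I_p\}$. This is the image under $t\mapsto2t-1$ of the fractions in $(0,1)$ with denominator at most $p$. It has order $p^2$ points, and they are at least $2/p^2$ apart.

Niederreiter [1973] proved that the Farey fractions of order $p$ have discrepancy $O(1/p)$. That is, the proportion of them in any subinterval of $[0,1]$ differs from its length by $O(1/p)$. Hence there is an absolute constant $A\ge1$ such that every subinterval of $[-1,1]$ of length $h\ge A/p$ contains at least $hp^2/A$ points of $\mathcal F_p$.

**Lemma A.1.** *Let $p\le n\le p^2/A$ be positive integers. Every polynomial $P$ of degree $k\le p\sqrt{n/(128A)}$ satisfies*
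$$\max_{[-1,1]}|P|\le2(eA)^n\max_{\mathcal F_p}|P|.$$

*Proof.* Normalise so that $\max_{[-1,1]}|P|=|P(s_0)|=1$. Take a subinterval of $[-1,1]$ of length $h=An/p^2$ that contains $s_0$. It contains points $s_1<\dots<s_n$ of $\mathcal F_p$. Let $\tilde P$ be the polynomial of degree less than $n$ that interpolates $P$ at these points. Lagrange's formula and the spacing give
$$|\tilde P(s_0)|\le\max_{\mathcal F_p}|P|\sum_{l=1}^n\frac{(hp^2/2)^{n-1}}{(l-1)!\,(n-l)!}=\frac{(An)^{n-1}}{(n-1)!}\max_{\mathcal F_p}|P|\le(eA)^n\max_{\mathcal F_p}|P|.$$

On the circle $|t-s_0|=4h$ we have $|t-1|+|t+1|\le2+8h\le2\cosh\sqrt{8h}$. Bernstein's inequality states that $|P(t)|\le e^{ku}$ whenever $|t-1|+|t+1|\le2\cosh u$ with $u\ge0$. So $|P|\le e^{k\sqrt{8h}}\le e^{n/4}$ on the circle. Hermite's remainder formula now gives
$$|P(s_0)-\tilde P(s_0)|=\Big|\frac1{2\pi\mathrm i}\oint\prod_{l=1}^n\frac{s_0-s_l}{t-s_l}\,\frac{P(t)}{t-s_0}\,dt\Big|\le3^{-n}e^{n/4}\le\frac12 .$$
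Thus $|\tilde P(s_0)|\ge1/2$, which proves the claim. □

**Lemma A.2.** *Let $p\le n\le cp^2$ be positive integers, and let $\tau$ be a finite signed measure on $[-1,1]$. There is a statistic $Z$ of one random block of size at most $p$ such that $|Z|\le\|\tau\|e^{Cn}$ and, for all $|\Delta|\le2S$,*
$$\Big|\mathbb E_\Delta Z-\int\phi_s(z)\,d\tau(s)\Big|\le C\|\tau\|e^{-cp\sqrt n}.$$

*Proof.* Put $k=\lfloor p\sqrt{n/(128A)}\rfloor$. By Lemma A.1 and the Hahn–Banach theorem, there are weights $(a_s)_{s\in\mathcal F_p}$ with $\|a\|_1\le2(eA)^n\|\tau\|$ such that $\sum_sa_sP(s)=\int P\,d\tau$ for all $P$ of degree at most $k$.

Truncating the series $\phi_s(z)=\sum_{l\ge0}s^lz^{l+1}$ at degree $k$ in $s$ leaves an error of at most $r^{k+1}/(1-r)$. Therefore
$$\Big|\sum_sa_s\phi_s(z)-\int\phi_s(z)\,d\tau(s)\Big|\le3(eA)^n\|\tau\|\frac{r^{k+1}}{1-r}.$$
Since $n\le\sqrt c\,p\sqrt n$, the factor $(eA)^n$ is absorbed when $c$ is small.

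If $a=0$, take $Z=0$. Otherwise draw $s$ with probability $|a_s|/\|a\|_1$, offer a block $(i,j)\in\mathcal I_p$ with $s_{ij}=s$, and set
$$Z=\|a\|_1\operatorname{sign}(a_s)\,\frac{(i+j)^2}{2ij}\Big(W-\frac i{i+j}\Big).$$
By (2), $\mathbb E_\Delta Z=\sum_sa_s\phi_s(z)$. Also $|Z|\le p\|a\|_1\le\|\tau\|e^{Cn}$. □

*Proof of Theorem 3.2.* For (a), apply Lemma A.2 to Lebesgue measure and use (2).

For (b), put $\mu=(1+z)/2$ and $\bar\mu=(1+r)/2<1$, so that $\Delta=\log\mu-\log(1-\mu)$. For every integer $K\ge1$,
$$-\log(1-\mu)=\sum_{l=1}^K\frac{\mu^l}l+\mu^K\int_0^1\frac{t^K\mu}{1-t\mu}\,dt .$$
With $s=t/(2-t)\in[0,1]$ we have
$$\frac\mu{1-t\mu}=\frac{1+(1+s)\phi_s(z)}{2-t}.$$
The integral therefore equals $h_0+\int\phi_s(z)\,d\tau(s)$, where $0\le h_0\le1$ and $\|\tau\|\le2$, and neither depends on $z$.

Take $Z$ from Lemma A.2 for this $\tau$, with $n=p$. On further copies run $K$ disjoint duels, and let $X_l$ indicate that $x$ wins duel $l$. Define
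$$Y_+=\sum_{l=1}^K\frac{X_1\cdots X_l}l+X_1\cdots X_K\,(h_0+Z).$$
Disjoint blocks are independent given $\Delta$, so $|\mathbb E_\Delta Y_++\log(1-\mu)|\le Ce^{-cp^{3/2}}$. By Minkowski's inequality,
$$(\mathbb E_\Delta Y_+^2)^{1/2}\le\sum_{l\ge1}\bar\mu^{l/2}+\bar\mu^{K/2}(1+2e^{Cp}).$$
This is bounded by a constant when $K$ is a large enough constant multiple of $p$.

Exchanging $x$ and $y$ on fresh copies gives an estimator $Y_-$ of $-\log\mu$ with the same bounds. Then $Y=Y_+-Y_-$ is the required probe, of size $4K+2p$. □

## B Formal regret analysis

**Lemma B.1.** *Given a probe of size $k\le q$, bias $b$ and scale $M$, Algorithm 1 satisfies*
$$R_T\le C\sqrt{dTL\,(1+dM^2k/q)}+Cb\sqrt d\,T.$$

*Proof.* Since $R_T\le2ST$, we may assume $b\sqrt d\le1$. Passing to the net costs at most $S$.

Fix a phase and a difference $v$ of active items, and condition on the earlier phases. Given $\theta_t$, the $J$ terms of $\langle\hat\theta,v\rangle$ are independent. Moreover,
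$$\mathbb E(v^\top V^{-1}v_j)^2=v^\top V^{-1}v\le d,\qquad \mathbb E\big[v^\top V^{-1}v_j\langle v_j,\theta_t\rangle\mid\theta_t\big]=\langle v,\theta_t\rangle .$$
So the conditional mean of $\langle\hat\theta,v\rangle$ is within $b\sqrt d$ of $\langle\theta_t,v\rangle$, and its conditional variance is at most $dM^2/J$. After averaging over $\theta_t$, the mean is within $b\sqrt d$ of $\langle\theta^*,v\rangle$ and the variance is at most $\sigma^2$.

By Chebyshev's inequality, a group average misses its mean by more than $2^{-\ell}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-H/8}$. There are at most $(3T)^{2d}$ pairs and $T$ phases. With probability at least $1-1/T$, all completed phases therefore satisfy
$$|\hat\Delta(x,y)-\langle\theta^*,x-y\rangle|\le2^{-\ell}+b\sqrt d\quad\text{for all active }x,y.$$

On this event the best item of the net is never removed. Every survivor of phase $\ell$ is within $2^{1-\ell}+2b\sqrt d$ of it in mean utility. Phase $\ell$ lasts at most $5H\sigma^24^\ell$ rounds. Including the net and the failure event,
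$$R_T\le C\sum_{\ell\ge1}2^{-\ell}\min\{T,\,5H\sigma^24^\ell\}+2b\sqrt d\,T+3S.$$
Splitting the sum where the two terms of the minimum cross bounds it by $C\sigma\sqrt{HT}$. Finally, $H\le CdL$ and $J\ge q/(2k)$. □

*Proof of Theorem 3.3.* Theorem 3.2(b), with $p$ a large multiple of $L^{2/3}$, gives a probe of size $k\le C_1L^{2/3}$, bias $1/T$ and scale $C$. Here $C_1\ge1$ depends only on $S$. For $q\ge C_1L^{2/3}$, Lemma B.1 gives (a), and (a) implies (b) in that range.

Let $C_2\ge1$ be a large constant, fixed below. If $q\le C_2\sqrt L$, then $D\ge L/C_2^2$, and (b) follows from $R_T\le2ST$.

It remains to treat $C_2\sqrt L<q<C_1L^{2/3}$, where $D=L^2/q^2$ and $q\le C_1^3D$. Use Theorem 3.2(a) with $p=q$ and $n=\max\{q,\lceil C_3D\rceil\}$. First choose $C_3$ so large that the bias is at most $C/T$. Then choose $C_2$ so large that $n\le cq^2$, which is possible because $D\le q^2/C_2^4$ and $q\ge C_2$. The scale is at most $e^{CD}$, and Lemma B.1 gives (b). □

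## C Lower bound

Throughout this appendix $x=e_1$, $y=-e_1$ and $\theta=(\Delta/2)e_1$. A population is then a law for $\Delta$ on $[-2S,2S]$.

### C.1 From approximation to regret

We treat the three kinds of feedback together. Each action runs one of finitely many experiments, each with finitely many outcomes. Let $\mathcal O$ be the disjoint union of the outcome sets. Suppose that each outcome probability $P_o$ is continuous in $\Delta$ and is at least $p_0>0$ at $\Delta=0$. For rankings the outcomes are words, and we may take $p_0=2^{-q}$.

Put $\eta=\sqrt{p_0/T}$. For $f\in C[-2S,2S]$ define
$$\mathsf p(f)=\inf_{g_0\in\mathbb R,\ g\in\mathbb R^{\mathcal O}}\Big\{\Big\|f-g_0-\sum_og_oP_o\Big\|_\infty+\eta\|g\|_\infty\Big\},\qquad\omega=\mathsf p(\Delta),$$
where $\Delta$ stands for the identity function.

**Lemma C.1.** *For every learner there is a population with $R_T\ge T\omega/16$.*

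*Proof.* The map $\mathsf p$ is a seminorm bounded by the supremum norm. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ with $\int\Delta\,d\varsigma=\omega$ and $|\int f\,d\varsigma|\le\mathsf p(f)$ for all $f$. In particular,
$$\|\varsigma\|\le1,\qquad\int1\,d\varsigma=0,\qquad\sum_o\Big|\int P_o\,d\varsigma\Big|\le\eta.$$
Let $|\varsigma|^\vee$ be the reflection of $|\varsigma|$ about zero, and set
$$\nu_\pm=\tfrac14\big(|\varsigma|+|\varsigma|^\vee\big)+\big(1-\tfrac12\|\varsigma\|\big)\delta_0\pm\tfrac14\varsigma .$$
These are probability measures with means $\pm\omega/4$, and each dominates $\delta_0/2$.

For any action, the Kullback–Leibler divergence between the two outcome laws is at most their $\chi^2$ divergence. The latter is at most
$$\frac2{p_0}\sum_o\Big(\frac12\int P_o\,d\varsigma\Big)^2\le\frac{\eta^2}{2p_0}=\frac1{2T}.$$
By the chain rule and Pinsker's inequality, the laws of the two full histories differ by at most $1/2$ on every event.

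Let $\Phi\in[0,1]$ be the time average of the fraction of $A_t$ made up of copies of $y$. The two regrets sum to
$$\frac{T\omega}4\big(\mathbb E_+\Phi+1-\mathbb E_-\Phi\big)\ge\frac{T\omega}8.\qquad\square$$

### C.2 Accurate approximations are unstable

For a rational function $m$, let $\Gamma_m(h)=\sum\log(3h/|a|)$. The sum runs over the poles $a$ of $m$ in $(-h,0)$, with multiplicity.

**Lemma C.2.** *Let $m$ be a rational function whose finite poles lie in $(-\infty,0)$. Suppose that for some $g_0\in\mathbb R$, $M\ge1$, $\kappa\ge1$ and $0<b\le1/2$,*
$$|m(w)-g_0|\le\frac M{\cos^\kappa(\frac12\arg w)}\ \text{ on }\mathbb C\setminus(-\infty,0],\qquad|m(w)-\log w|\le b\ \text{ on }[1,e^{2S}].$$
*Then for every $h\in(0,1]$,*
$$c\sqrt h\,\log\frac1{2b}\le\log M+C\kappa+2\Gamma_m(e^Sh).$$

*Proof.* Let $F(w)=m(e^Sw)-m(w)-S$. Then $F(0)=-S$, and $|F|\le2b$ on $[1,e^S]$. Put
$$\psi(\zeta)=\tfrac h3(\zeta-1)(\zeta+3),\qquad f=F\circ\psi .$$
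On the half-plane $\mathbb H=\{\operatorname{Re}\zeta>0\}$, the map $\psi$ is injective and is real only at real points. It sends $1$ to $0$ and maps $(0,1)$ onto $(-h,0)$. So the poles $\zeta_l$ of $f$ in $\mathbb H$ lie in $(0,1)$ and correspond to the poles of $F$ in $(-h,0)$.

*Step 1: a nonnegative superharmonic function.* For real $t\ne0$,
$$\log|f(\mathrm it)|\le\beta(t):=\log(2M+S)-\kappa\log\cos\big(\tfrac12\arg\psi(\mathrm it)\big),$$
and $\beta\ge0$. Since $\psi(\mathrm it)=\frac h3(-3-t^2+2\mathrm it)$, the cosine does not depend on $h$ and is at least $c|t|/(1+t^2)$. The Poisson integral $\mathcal P\beta$ in $\mathbb H$ is therefore finite, and
$$\mathcal P\beta(1)=\frac1\pi\int\frac{\beta(t)}{1+t^2}\,dt\le\log M+C\kappa.$$

Let $G(\zeta,a)=\log|(\zeta+\bar a)/(\zeta-a)|\ge0$ be the Green function of $\mathbb H$. Define
$$U=\mathcal P\beta+\sum_lG(\cdot,\zeta_l)-\log|f|.$$
The Poisson–Jensen formula holds for the rational function $f$, as it does for each linear factor, including those vanishing on the boundary. It shows that $U$ is the Poisson integral of $\beta-\log|f|\ge0$ plus the Green functions of the zeros of $f$ in $\mathbb H$. Hence $U$ is nonnegative and superharmonic.

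*Step 2: an upper bound on $U(1)$.* Since $|\psi(\zeta_l)|=\frac h3(1-\zeta_l)(3+\zeta_l)$,
$$G(1,\zeta_l)=\log\frac{1+\zeta_l}{1-\zeta_l}\le\log\frac{3h}{|\psi(\zeta_l)|}.$$
These terms sum to at most $\Gamma_m(h)+\Gamma_m(e^Sh)$. Using $|f(1)|=S$, we obtain
$$U(1)\le\log M+C\kappa+2\Gamma_m(e^Sh).$$

*Step 3: a lower bound on $U(1)$.* The preimage of $[1,e^S]$ in $\mathbb H$ is $I=[t_1,t_2]$, where
$$t_1=\sqrt{4+3/h}-1>1,\qquad t_2=\sqrt{4+3e^S/h}-1.$$
On $I$ we have $U\ge-\log|f|\ge\log(1/(2b))$. Define
$$U_0(\zeta)=\frac2{\pi^2}\int_IG(\zeta,t)\,\frac{dt}t .$$
This function is harmonic in $\mathbb H\setminus I$, and it tends to zero at the imaginary axis and at infinity. It is at most one, because $G(\zeta,t)\le G(|\zeta|,t)$ and $\int_0^\infty\log\frac{1+t}{|1-t|}\frac{dt}t=\frac{\pi^2}2$.

The minimum principle in $\mathbb H\setminus I$ gives $U\ge U_0\log(1/(2b))$. Finally, $G(1,t)\ge2/t$ for $t>1$, while $t_2-t_1\ge c/\sqrt h$ and $t_1t_2\le C/h$. Hence
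$$U_0(1)\ge\frac4{\pi^2}\,\frac{t_2-t_1}{t_1t_2}\ge c\sqrt h .$$
Combining this with Step 2 proves the lemma. □

### C.3 Proofs of Theorem 3.4 and Proposition 3.5

We first bound the two quantities in Lemma C.2. For $m\in\mathcal V_q$, Lemma 2.2 gives
$$\Gamma_m(h)\le\sum_{i<q}\ \sum_{1\le j<hi}\log\frac{3hi}j\le\sum_{i<q}\int_0^{hi}\log\frac{3hi}t\,dt\le2hq^2.\tag{3}$$
Also $\Gamma_m(h)=0$ for $h\le1/q$.

Projecting onto the direction of $\sqrt w$ shows that $|iw+j|\ge(i|w|+j)\cos(\frac12\arg w)$ for all $i,j\ge0$. By (1), the words of any one multi-set therefore satisfy
$$\sum_o|P_o(w)|\le\frac{\sum_oP_o(|w|)}{\cos^q(\frac12\arg w)}=\frac1{\cos^q(\frac12\arg w)}.\tag{4}$$

Now let $T\ge256$ and $0\le u\le L/4$. Suppose that some learner has regret less than $\sqrt Te^u/16$ for every population. By Lemma C.1, $\omega<e^u/\sqrt T$. So there is an $m=g_0+\sum_og_oP_o$ with
$$\|m-\Delta\|_\infty\le b:=T^{-1/4},\qquad\|g\|_\infty\le e^u/\sqrt{p_0}.\tag{5}$$
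Note that $\log(1/(2b))\ge L/8$.

*Proof of Theorem 3.4.* There are at most $2q^2$ multi-sets. By (4) and (5), Lemma C.2 applies with $\kappa=q$ and $M=2q^22^{q/2}e^u$. Together with (3), it gives constants $c_1,C_1$ such that
$$c_1\sqrt h\,L\le u+C_1(q+hq^2)\qquad\text{for all }h\in(0,1].$$
Choose $\sqrt h=\varepsilon\min\{1,L/q^2\}$, where $\varepsilon=\min\{1,c_1/(2C_1)\}$. Then $\sqrt h\,L=\varepsilon D$ and $hq^2=\varepsilon^2\min\{q^2,L^2/q^2\}\le\varepsilon^2D$. It follows that
$$\tfrac12c_1\varepsilon D\le u+C_1q.$$

The hypothesis $q\le cL^{2/3}$, with $c\le1$, implies $q\le cD$. For small $c$ it also implies $T\ge256$, and the last display gives $u\ge c_1\varepsilon D/4$.

The supposition is thus false for $u=c_2D$, where $c_2=\min\{1/4,c_1\varepsilon/8\}$. Every learner has regret at least $\sqrt Te^{c_2D}/16$ on some population. Since $D\ge q/c\ge2/c$, a smaller $c$ absorbs the factor $1/16$. The second inequality of the theorem holds because $D\ge L^{2/3}$ in this range. □

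*Proof of Proposition 3.5.* In the duel model, give the learner $n$ comparisons of $x$ with $y$ in every round. It can simulate its own feedback from these. There is now one experiment, with $p_0=2^{-n}$, and the only pole is $w=-1$. Inequality (4) holds with exponent $n$. Apply Lemma C.2 to (5) with $\kappa=n$, $M=2^{n/2}e^u$ and $h=e^{-S}$. The pole term vanishes, so $L\le C(n+u)$.

With winner feedback, the outcome probabilities are $iw/(iw+j)$ and $j/(iw+j)$. After discarding impossible outcomes we may take $p_0=1/q$, and (4) holds with exponent one. Apply Lemma C.2 with $\kappa=1$, $M=2q^{5/2}e^u$ and $h=e^{-S}/q$. The pole term again vanishes, so $L\le C\sqrt q\,(u+\log q)$. □

## D Proof of Theorem 3.6

### D.1 The regret slope

Since $\omega\ge E_q$, Lemma C.1 gives $R_T^*\ge TE_q/16$.

For the upper bound, let $m=\sum_og_oP_o$ attain $E_q$. It has a bounded unbiased estimator: choose a multi-set of the two items uniformly, and output $g_o$ times the number of multi-sets.

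Fix $\varepsilon\in(0,1)$, an $\varepsilon$-net of $\mathcal A$ with at most $(3/\varepsilon)^d$ items, and a reference item. Run the estimator $\lceil\sqrt T\rceil$ times for each net item against the reference. Then offer only the item with the largest average.

The expectation of each average is within $E_q$ of the true mean gap. The expected largest sampling error tends to zero, uniformly in $\mathcal A$ and $\nu$. Hence $\limsup R_T^*/T\le2E_q+S\varepsilon$, and we let $\varepsilon\to0$.

### D.2 The value of $E_q$

List the nodes $s_{ij}$, $(i,j)\in\mathcal I_q$, with multiplicity as $s_1,\dots,s_N$. Let $\rho=\tanh(S/2)$, so that $r=2\rho/(1+\rho^2)$. Define $\xi_l\in(-\rho,\rho)$ by $rs_l=2\xi_l/(1+\xi_l^2)$, and set
$$B(\xi)=\prod_{l=1}^N\frac{\xi-\xi_l}{1-\xi_l\xi},\qquad\Pi=B(\rho).$$
Write $z=r\cos\varphi$ and $\xi=e^{\mathrm i\varphi}$. On the unit circle $|B|=1$, and
$$1-s_lz=\frac{|1-\xi_l\xi|^2}{1+\xi_l^2},\qquad\Delta=\log\frac{|1+\rho\xi|^2}{|1-\rho\xi|^2}=\int_{-\rho}^\rho2\operatorname{Re}\frac\xi{1-t\xi}\,dt.\tag{6}$$

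*Step 1: $|B|\le\Pi$ on $[-\rho,\rho]$.* For $t\in[-\rho,\rho]$ put $v=2t/(1+t^2)\in[-r,r]$. Then
$$\Big|\frac{t-\xi_l}{1-\xi_lt}\Big|=\tanh\Big(\frac12\Big|\int_v^{rs_l}\frac{du}{1-u^2}\Big|\Big).\tag{7}$$
Fix $n=i+j$. The $n-1$ corresponding points $rs_{ij}$ divide $[-r,r]$ into $n$ equal cells. The $k$-th nearest of them to $v$ is within distance $2rk/n$, with equality when $v=r$.

The function $1/(1-u^2)$ is positive, even and convex. Among subintervals of $[-r,r]$ of length at most $2rk/n$, its integral is therefore largest on $[r-2rk/n,r]$. Multiplying (7) over $k$ and $n$ proves the claim.

*Step 2: $E_q\le C\Pi$.* Let $0<|t|\le\rho$. The polynomial $\prod_l(1-\xi_l\xi)-B(t)\prod_l(\xi-\xi_l)$ vanishes at $\xi=1/t$. Hence
$$\frac{1-B(t)B(\xi)}{1-t\xi}=\frac{p_t(\xi)}{\prod_l(1-\xi_l\xi)}$$
for a real polynomial $p_t$ of degree less than $N$.

On the unit circle, multiply this function by $\xi$ and take twice the real part. The result is a cosine polynomial of degree at most $N$, divided by $\prod_l|1-\xi_l\xi|^2$. By (6) and Lemma 2.2, it belongs to $\mathcal V_q$. By Step 1, it differs from $2\operatorname{Re}\frac\xi{1-t\xi}$ by at most $2\Pi/(1-\rho)$. Integrating over $t$ gives $E_q\le4\rho\Pi/(1-\rho)$.

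*Step 3: $E_q\ge\Pi e^{-C\sqrt q\log q}$.* For a real polynomial $\Psi$ define
$$\mathcal L(f)=\frac1{2\pi\mathrm i}\oint_{|\xi|=1}f\,B(\xi)\Psi(\xi)\,d\xi .$$
Let $f=P(z)/\prod_l(1-s_lz)\in\mathcal V_q$, where $z=r(\xi+\xi^{-1})/2$. Then $fB$ is a constant multiple of $\xi^NP(z)/\prod_l(1-\xi_l\xi)^2$, which is holomorphic on the closed disc. So $\mathcal L$ vanishes on $\mathcal V_q$.

On the circle, $2\operatorname{Re}\frac\xi{1-t\xi}=\frac\xi{1-t\xi}+\frac1{\xi-t}$. By (6) and Cauchy's formula, $\mathcal L(\Delta)=\int_{-\rho}^\rho B\Psi\,dt$. It follows that
$$E_q\max_{|\xi|=1}|\Psi|\ge\int_{-\rho}^\rho B(t)\Psi(t)\,dt.\tag{8}$$

Let $\xi_+=\max_l\xi_l\ge0$. The largest node is $1-2/q$, and $t\mapsto2t/(1+t^2)$ is $2$-Lipschitz, so $\rho-\xi_+\ge r/q$. Put $\delta=(\rho-\xi_+)/(8N)\ge c/q^3$. For $t\in(\xi_+,\rho]$, each factor of $B$ is positive and has logarithmic derivative at most $2/(t-\xi_+)$. Hence $B\ge e^{-1/2}\Pi\ge\Pi/2$ on $[\rho-\delta,\rho]$.

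Take $\Psi$ to be the Chebyshev polynomial of degree $k$, rescaled to $[-\rho,\xi_+]$. It satisfies:

- $|\Psi|\le1$ on $[-\rho,\xi_+]$, and $\Psi>0$ to the right of this interval;
- $\Psi\ge\frac12e^{ck/\sqrt q}$ on $[\rho-\delta,\rho]$;
- $|\Psi|\le e^{Ck}$ on the unit circle.

By Step 1, the right side of (8) is at least $\Pi(\frac\delta4e^{ck/\sqrt q}-2)$. This is at least $\Pi$ for $k=\lceil C\sqrt q\log q\rceil$, which proves the claim.

*Step 4: the size of $\Pi$.* By (7),
$$\log\frac1\Pi=\sum_{n=2}^q\sum_{i=1}^{n-1}\gamma\Big(r-\frac{2ri}n\Big),\qquad\gamma(v)=\log\frac{1-rv+\sqrt{(1-r^2)(1-v^2)}}{r-v}.$$
Here $\gamma(-r)=\log(1/r)$ and
$$\gamma'(v)=\frac{\sqrt{1-r^2}}{(r-v)\sqrt{1-v^2}}>0.$$
Integrating by parts gives
$$\frac1{2r}\int_{-r}^r\gamma(v)\,dv=\log\frac1r+\frac{\sqrt{1-r^2}}r\arcsin r=\Lambda(S).$$

Since $\gamma$ is positive and increasing, the inner sum lies between $\frac n{2r}\int_{-r}^{r-2r/n}\gamma$ and $n\Lambda(S)$. These differ by $O(\log n)$, because $\gamma(v)\le\log(2/(r-v))$. Summing over $n$ yields
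$$\log(1/\Pi)=\Lambda(S)\binom q2+O(q\log q).$$
Steps 2 and 3 transfer this estimate to $E_q$. □
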